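# The Price of Passive Data Collection in Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

When experimentation is risky, the data for reinforcement learning must come from a logging policy fixed in advance. In tabular problems this restriction is known to cost a factor exponential in the smaller of the number of states and the horizon. This paper determines its cost under linear function approximation. For discounted linear Markov decision processes (MDPs) with $d$ known features, effective horizon $H$ and values in $[0,1]$, we show that $H^{d/3+O(1)}$ episodes are necessary and sufficient to obtain an $\varepsilon$-optimal policy. Here $d$ and $\varepsilon$ are fixed, and the $O(1)$ term is bounded by a universal constant. The lower bound holds for every logging policy, including those that adapt within an episode. The upper bound is attained by a mixture of memoryless policies built from the features alone, and it does not depend on the number of states or actions. The exponent $d/3$ comes from three exploration strategies whose success probabilities multiply to at least order $H^{-d}$, up to logarithmic factors, in every linear MDP.

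## 1 Introduction

Batch reinforcement learning (RL) involves two decisions: how the data are gathered, and how a policy is computed from them. Most of the theory concerns the second decision and assumes that the data cover the relevant states. When a logging policy must be approved before any data are seen, coverage cannot be assumed. It has to be obtained by design, without knowledge of the dynamics.

Xiao et al. (2022) studied this design problem in tabular MDPs. With $\mathrm S$ states, $\mathrm A$ actions and horizon $H$, the best logging policy needs roughly $\mathrm A^{\min(\mathrm S,H)}$ episodes, and the uniform mixture of deterministic policies achieves this. They expected another complexity parameter to replace $\mathrm S$ in larger problems, and suggested that passive learning is tractable when the number of features $d$ is fixed. Their only theorem about features, however, is the tabular lower bound transferred through one-hot encoding. This leaves both parts of the problem open under function approximation. Which logging policy should one use when the features are known and the dynamics are not? How much data does the best choice need?

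We answer these questions for linear MDPs. First, the tabular answer does not carry over. With $\mathrm S$ and $\mathrm A$ fixed, the exponential factor in the tabular bound stops growing once $H\ge \mathrm S$. With $d$ features, the horizon instead becomes the *base* of the exponential: every logging policy needs about $H^{d/3}$ episodes. For mixtures of memoryless policies, the class considered by Xiao et al., this already happens with two actions.

Our main result is that the exponent $d/3$ is also sufficient. The two natural designs are to play randomly, and to play greedily with respect to a random parameter vector. Their standard analyses both give exponent $d$. We add a third design, which samples the parameter vector according to the convex geometry of the feature set, and prove that no linear MDP is hard for all three. Their mixture reaches any set of states with probability at least about $H^{-d/3}$, provided that some policy reaches that set with constant probability. Least-squares value iteration on the resulting data then finds a near-optimal policy.

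Thus passive learning is polynomial for fixed $d$, as Xiao et al. suggested, but the degree of the polynomial grows by one for every three features. With active data collection, the degree does not depend on $d$.

## 2 Notation and Background

We consider MDPs with finite state and action sets $\mathcal S$ and $\mathcal A$, transition kernel $P$, and random rewards in $[0,1]$ with mean $r$. The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. The value of a policy $\pi$ from an initial distribution $\mu$ is $v^\pi(\mu)=\mathbb E^\pi\sum_{t\ge0}\gamma^t r(S_t,A_t)$, and $v^*$ is the optimal value. As in Zanette (2021), values are normalized: $v^*(s)\le1$ for all $s$.

A *memoryless* policy maps states to distributions over actions. A *mixture policy* draws a memoryless policy at the start of each episode and follows it throughout. A general policy may depend on the history of the current episode.

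Given a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, an MDP is *linear* (Yang and Wang, 2019; Jin et al., 2020) if, for some vectors $\psi(s')$ and $\theta_r$,
$$P(s'|s,a)=\langle\phi(s,a),\psi(s')\rangle,\qquad r(s,a)=\langle\phi(s,a),\theta_r\rangle\qquad\text{for all }s,a,s'.$$
Let $\mathcal M(\phi)$ be the class of these MDPs, and let $\Phi$ be the set of all feature vectors. We identify $f\in\mathbb R^d$ with the linear function $x\mapsto\langle x,f\rangle$. Inequalities between functions of the features are meant pointwise on $\Phi$. The greedy policy $\pi_\theta$ maximizes $\langle\phi(s,a),\theta\rangle$ over $a$, breaking ties in a fixed order.

A *spanner* of a finite set $\mathcal Y\subset\mathbb R^d$ is a list $y_1,\dots,y_d\in\mathcal Y$, with repetitions allowed, such that every $y\in\mathcal Y$ equals $\sum_i a_iy_i$ with all $|a_i|\le1$. A basis of the span of $\mathcal Y$ that has maximal volume provides one (Awerbuch and Kleinberg, 2008). For the upper bounds we may assume that $\Phi$ spans $\mathbb R^d$. Using a spanner as the coordinate basis, we may further assume that
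$$e_1,\dots,e_d\in\Phi\subset[-1,1]^d. \tag{1}$$

For $G\subset\mathcal S$, let $T_G$ be the first time at which the state is in $G$, and put
$$h^\pi(G)=\mathbb E^\pi[\gamma^{T_G}],\qquad h^*(G)=\max_\pi h^\pi(G).$$
Finally, $|\cdot|$ applied to a subset of $\mathbb R^d$ denotes volume.

## 3 Batch Policy Optimization

The learner knows $\mathcal S,\mathcal A,\phi,\mu$ and $\gamma$. A *passive design* consists of a logging policy, a number of episodes, their lengths, and an algorithm that maps the data to a possibly history-dependent policy $\hat\pi$. All of these are chosen before any data are seen. The episodes are independent and start from $\mu$.

**Definition 1 (Sound design).** A passive design is $(\varepsilon,\delta)$-*sound* if $\mathbb P\big(v^{\hat\pi}(\mu)>v^*(\mu)-\varepsilon\big)>1-\delta$ in every MDP of $\mathcal M(\phi)$.

The *sample complexity* $N(d,H,\varepsilon,\delta)$ is the smallest $m$ such that, for all finite $\mathcal S,\mathcal A$, all $d$-dimensional $\phi$ and all $\mu$, some design with $m$ episodes is $(\varepsilon,\delta)$-sound. This is the policy-induced model of Xiao et al. (2022), except that the logging policy may use the features and the history of the current episode.

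## 4 Lower Bounds

**Theorem 1 (The horizon is the base of the exponential).** There is a universal constant $c>0$ with the following property. Let $d\ge7$, $k=\lfloor(d-4)/3\rfloor$, $H\ge2k$, $0<\varepsilon\le1/32$ and $0<\delta<1/4$. In each of the two settings below, there are a $d$-dimensional feature map and an initial state for which every $(\varepsilon,\delta)$-sound design needs at least
$$\left(\frac{cH}{k\ln^2H}\right)^{k}\frac{\ln(1/(4\delta))}{1024\,\varepsilon^2}$$
episodes, whatever their lengths.

(a) The logging policy is arbitrary, and there are $k+3$ states and at most $4H$ actions.

(b) The logging policy is a mixture policy, and there are two actions.

The hard instance is a combination lock with $k$ stages. The key of each stage is a unit vector $t\in\mathbb R^3$, and an action with feature $x$ survives with probability $\langle x,t\rangle$. A stage lasts about $H/k$ steps. To pass it, a logging policy must either advance unusually early or guess $t$ to within an angle of about $\sqrt{k/H}$. On the two-dimensional sphere, both events have probability of order $k/H$. The proof is in Appendix B.

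**Remark 1.** By part (a), bounding the number of states in terms of $d$ does not remove the difficulty. By part (b), bounding the number of actions does not remove it for mixture policies. If both are bounded, the tabular upper bound applies.

## 5 Upper Bounds

Fix $\varepsilon\in(0,1]$. Put $\tau=\varepsilon/H$ and $\Lambda=\{\tau2^i:i\ge0\}\cap(0,1]$. Let $L=1+\lfloor\log_2(H/\varepsilon)\rfloor$ be the number of scales in $\Lambda$. Let $\mathcal F=\{f\in\mathbb R^d:0\le f\le1\}$. In every MDP of $\mathcal M(\phi)$, the probability of moving into a given set of states, viewed as a function of the feature, belongs to $\mathcal F$.

For a function $\kappa:\Phi\to(0,\infty)$, define the convex body and its polar
$$\mathcal X(\kappa)=\operatorname{conv}\{\pm x/\kappa(x):x\in\Phi\},\qquad \mathcal U(\kappa)=\{u\in\mathbb R^d:|u|\le\kappa\}.$$
The design uses the following way of guessing an element of $\mathcal F$.

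**Lemma 1.** Fix $\kappa:\Phi\to(0,\infty)$ and $\lambda>0$, and write $\kappa_f=\kappa+\lambda\min(f,1-f)$. There is a finitely supported distribution $Q_{\kappa,\lambda}$ on $\mathcal F$ such that, for every $f\in\mathcal F$, some $g\in\mathcal F$ satisfies
$$\lambda|f-g|\le4d^2\min(\kappa_f,\kappa_g),\qquad Q_{\kappa,\lambda}(g)\ge(4d)^{-d}\,\frac{|\mathcal X(\kappa_g)|}{|\mathcal X(\kappa)|}.$$

Let $\pi_0$ be the mixture policy that chooses each of the following components with probability $1/3$.

1. *Random play.* Follow the policy $\pi_{\rm sp}$ that, at state $s$, picks uniformly from a spanner of $\{\phi(s,a):a\in\mathcal A\}$.

2. *A random parameter.* Follow $\pi_\theta$, with $\theta$ uniform on $[-2,2]^d$.

3. *A parameter adapted to the features.* Set $\kappa_0\equiv\tau$. For $j=1,\dots,d$, draw $\lambda_j$ uniformly from $\Lambda$, draw $g_j\sim Q_{\kappa_{j-1},\lambda_j}$, and set $\kappa_j=\kappa_{j-1}+\lambda_j\min(g_j,1-g_j)$. Then independently draw $\hat\alpha$ uniformly from $[-21dL,21dL]^d$ and $\hat u$ uniformly from $85d^4L\cdot\mathcal U(\kappa_d)$. Follow $\pi_\theta$ with $\theta=\sum_j\hat\alpha_j\lambda_jg_j+\hat u$.

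The policy $\pi_0$ depends only on $\phi$, $H$ and $\varepsilon$.

**Theorem 2 (One policy covers every linear MDP).** There is a universal constant $c'$ such that, with
$$C(d,H,\varepsilon)=\min\Big\{(2d)^{c'd^2}L^d\,(H/\varepsilon)^{d/3},\ 3(2dH)^d\Big\},$$
the following holds. For every MDP in $\mathcal M(\phi)$, every $\mu$, and every $G\subset\mathcal S$ with $h^*(G)\ge\varepsilon$,
$$h^{\pi_0}(G)\ge h^*(G)/C(d,H,\varepsilon).$$

The proof, in Appendix A, associates two quantities with the MDP and the target $G$. The first is the volume of a body $\mathcal U$ of linear rewards that no policy can accumulate in a significant amount. The second is a determinant $D=\det(I-M)$, where $M$ is the discounted transition operator, in feature space, of a near-optimal policy. Up to logarithms and factors depending on $d$, the three components achieve at least the fractions
$$D,\qquad |\mathcal U|/D,\qquad \tau^d/|\mathcal U|$$
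of $h^*(G)$. Their product is $\tau^d$, so one of them is at least $\tau^{d/3}$.

To obtain a logging policy, construct $\pi_0$ with accuracy $\varepsilon/8$, and replace each memoryless policy $\pi$ in the mixture by $\gamma\pi+(1-\gamma)\pi_{\rm sp}$. Call the result $\pi_{\log}$.

**Theorem 3 (Sample complexity of the design).** Let $\varepsilon,\delta\in(0,1)$ and $C=C(d,H,\varepsilon/8)$. Logging with $\pi_{\log}$ and running least-squares value iteration is $(\varepsilon,\delta)$-sound with
$$O\!\left(\frac{C\,d^5H^5}{\varepsilon^3}\,\ln^2\frac C\varepsilon\,\ln\frac{dH}{\varepsilon\delta}\right)$$
episodes, each of length $O(H\ln(C/\varepsilon))$. In particular,
$$N(d,H,\varepsilon,\delta)\le(2d)^{O(d^2)}(H/\varepsilon)^{d/3+6}\ln(2/\delta).$$

Theorems 1 and 3 together determine the exponent.

**Corollary 1 (The exponent of passive data collection).** For $d\ge7$, $0<\varepsilon\le1/32$ and $0<\delta<1/4$,
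$$\frac d3-2\ \le\ \liminf_{H\to\infty}\frac{\ln N(d,H,\varepsilon,\delta)}{\ln H}\ \le\ \limsup_{H\to\infty}\frac{\ln N(d,H,\varepsilon,\delta)}{\ln H}\ \le\ \frac d3+5.$$
The same holds if logging policies are restricted to mixture policies, with or without the further restriction to two actions.

**Remark 2.** The matching exponents concern a fixed accuracy relative to the range of the values. If values can be as large as $H$ and $\varepsilon$ is an absolute accuracy, rescaling the rewards places the exponent between $d/3-O(1)$ and $2d/3+O(1)$. We do not determine it in that regime.

## 6 Related Work

The closest work is that of Xiao et al. (2022), whose model we adopt. Our lower bound follows their scheme of hiding a noisy reward behind a combination lock.

Zanette (2021) proves a lower bound of order $H^{d/2-O(1)}$, for fixed $d$, on policy-induced batch learning when only the optimal action-value function is linear. He hides information in a small spherical cap, an idea that Theorem 1 also uses. His result does not assume linear dynamics, and Theorem 3 shows that its exponent cannot be reached by linear MDPs.

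Sekhari et al. (2021) study rank-$d$ MDPs with unknown features and a policy class $\Pi$. They show that uniformly random actions suffice with $\tilde O((H/d)^{4d}\mathrm A^{3d}\ln|\Pi|/\varepsilon^2)$ episodes. They also prove an $(H/d)^{\Omega(d)}$ lower bound that applies even to active learners. We take two ideas from them: the Cayley–Hamilton argument behind our first component, and a lock whose stages advance slowly. Their lower bound needs the features to be hidden. With known features, active learning has polynomial sample complexity (Jin et al., 2020), and in the time-homogeneous episodic setting it depends only polylogarithmically on the horizon (Zhang et al., 2024).

Work on limited adaptivity asks how many rounds of data collection make polynomial sample complexity possible (Huang et al., 2022; Qiao and Wang, 2023; Johnson et al., 2024). It does not identify the optimal design or its exponent for a single round.

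The geometric tools come from the approximation of convex bodies by polytopes (Dudley, 1974). Lemma 1 adapts the packing argument behind economic cap coverings (Bárány and Larman, 1988). Trading the volume of a body against that of its polar, as our second and third components do, is an idea used by Arya, da Fonseca and Mount (2012). The new steps are the reduction from an arbitrary linear MDP to this geometry (Lemmas 2 and 3), and the determinant that ties the second component to the first.

## 7 Conclusion

At fixed accuracy and long horizons, passive data collection in linear MDPs costs $H^{d/3+O(1)}$ episodes. A mixture of memoryless policies attains this rate, and adapting within an episode improves the worst-case exponent by at most an additive constant.

Three questions remain. We do not know whether the factor $\varepsilon^{-d/3}$ can be replaced by a fixed power of $1/\varepsilon$ without changing the exponent of $H$. The factor $(2d)^{O(d^2)}$ is not matched by the lower bound. Finally, the third component is defined through a maximal packing, and we have no efficient way to sample from it.

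# Appendix

## A A Bound on Hitting Probabilities under the Three-Part Mixture

### A.1 Proof of Lemma 1

For $f\in\mathcal F$, let
$$\mathcal Y_f=\left\{\frac{x}{\kappa(x)+\lambda(1-f(x))},\ \frac{-x}{\kappa(x)+\lambda f(x)}\ :\ x\in\Phi\right\}.$$
The convex hull of $\pm\mathcal Y_f$ is $\mathcal X(\kappa_f)$, which is contained in $\mathcal X(\kappa)$. Fix a spanner $y_1,\dots,y_d$ of $\mathcal Y_f$ and define the box
$$B_f=\Big\{\sum_ia_iy_i:\ \tfrac1{2d}\le a_i\le\tfrac1d\Big\}\subset\operatorname{conv}(\{0\}\cup\mathcal Y_f).$$
Since $\mathcal X(\kappa_f)\subset\{\sum_ia_iy_i:|a_i|\le1\}$, we have $|B_f|\ge(4d)^{-d}|\mathcal X(\kappa_f)|$.

**Claim.** If $B_f$ and $B_g$ intersect, then $\lambda|f-g|\le4d^2\min(\kappa_f,\kappa_g)$.

*Proof of the claim.* Let $\omega=\lambda(g-f)$. Because $0\le g\le1$, we have $\omega(x)\le\lambda(1-f(x))$ and $\omega(-x)\le\lambda f(x)$ for $x\in\Phi$. Hence $\omega\le1$ on $\mathcal Y_f$. By symmetry, $\omega\ge-1$ on $\mathcal Y_g$, and therefore on $B_g$.

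At a common point $\sum_ia_iy_i$ of the two boxes, it follows that
$$a_i\omega(y_i)\ge-1-\sum_{l\ne i}a_l\ge-2\qquad\text{for every }i.$$
Thus $|\omega(y_i)|\le4d$, and so $|\omega|\le4d^2$ on $\mathcal X(\kappa_f)$. Equivalently, $|\omega|\le4d^2\kappa_f$ on $\Phi$. Exchanging $f$ and $g$ proves the claim.

Choose a maximal family of functions $g\in\mathcal F$ whose boxes are pairwise disjoint. It is finite, because the boxes lie in $\mathcal X(\kappa)$ and each has volume at least $(4d)^{-d}|\mathcal X(\kappa+\lambda)|>0$. On this family let $Q_{\kappa,\lambda}(g)$ be proportional to $|B_g|$. Disjointness gives $Q_{\kappa,\lambda}(g)\ge|B_g|/|\mathcal X(\kappa)|$. By maximality, every $B_f$ meets some $B_g$ of the family, and the claim completes the proof. ∎

### A.2 The structure of the optimal hitting probability

Fix an MDP in $\mathcal M(\phi)$, an initial distribution $\mu$, and a set $G$ with $h:=h^*(G)\ge\varepsilon$.

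We replace discounting by termination. Add a state $\bot$. After each action, the process moves to $\bot$ with probability $1-\gamma$ and otherwise follows $P$. It stops at the first time $T$ at which it is in $G\cup\{\bot\}$. Then $\mathbb E^\pi T\le H$ and $h^\pi(G)=\mathbb P^\pi(S_T\in G)$ for every $\pi$. Write $X_t=\phi(S_t,A_t)$ for $t<T$.

For a function $F$ on $\mathcal S\cup\{\bot\}$, let $\bar PF(x)$ be the expectation of $F$ at the next state after an action with feature $x$. This is linear in $x$, since the constant $1=\langle x,\sum_s\psi(s)\rangle$ is linear on $\Phi$.

Let $V(s)$ be the largest probability of stopping in $G$ from $s$. Then $V=1$ on $G$, $V(\bot)=0$ and $V(\mu)=h$. At nonterminal states, $V(s)=\max_a\bar PV(\phi(s,a))$.

The next lemma represents a convex transform of $V$ using $d$ sets of states. These sets are chosen so that no policy often takes actions that leave it uncertain whether the next state lies in them.

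**Lemma 2.** There are sets $Z_1,\dots,Z_d\subset\mathcal S$, scales $\lambda_j\in\Lambda$, coefficients $|\alpha_j|\le20dL$, a function $W_0$ with $V\le W_0\le2V$, and a function $\sigma:\Phi\to[\tau,2]$ with the following properties, where $F_j=\lambda_j\mathbb I_{Z_j}$ and $f_j=\bar P\,\mathbb I_{Z_j}\in\mathcal F$.

(i) $\bar PW_0=\sum_j\alpha_j\lambda_jf_j$, and $F_j\le V+\tau$ for all $j$.

(ii) $\tau+\sum_j\lambda_j\min(f_j,1-f_j)\le8d\sigma$.

(iii) For every policy and every initial state $s$, $\mathbb E\sum_{t<T}\sigma(X_t)\le V(s)+\varepsilon$.

(iv) If $x^*$ is the feature of an optimal action at a nonterminal state $s$, then
$$\bar PW_0(x^*)=W_0(s)+\sigma(x^*)-\tau,\qquad\sum_j|\bar PF_j(x^*)-F_j(s)|\le8d\,\sigma(x^*).$$

*Proof.* For $x\in\Phi$, let $Y$ be the value of $V$ at the next state, and let $q=\mathbb EY=\bar PV(x)$. Let $\rho$ be the sum of the laws of $Y$ for $x=e_1,\dots,e_d$. The measure $\rho$ has mass $d$. By (1) and linearity, it dominates the law of $Y$ for every $x\in\Phi$.

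*Choice of the sets.* For $c\in[0,1)$ and $\lambda>0$, call $(c,\lambda)$ *light* if $\lambda\le c$ and $\rho((c-\lambda,c+\lambda))\le1/2$. Fix $\lambda$. By Fubini's theorem and Markov's inequality, the set of $c$ for which $(c,\lambda)$ is not light has Lebesgue measure at most $\lambda+4d\lambda\le5d\lambda$.

Let $\lambda(c)$ be the largest $\lambda\in\Lambda$ for which $(c,\lambda)$ is light, or $\tau$ if there is none. The pair $(c,2\lambda(c))$ is never light. Hence $\{c:\lambda(c)=\lambda\}$ has measure at most $10d\lambda$, and
$$\int_0^1\frac{dc}{\lambda(c)}\le10dL. \tag{2}$$
The vectors $z_c=\lambda(c)\,\bar P\,\mathbb I\{V>c\}$, for $c\in[0,1)$, form a finite set. Let $z_{c_1},\dots,z_{c_d}$ be a spanner of it, and put $\lambda_j=\lambda(c_j)$ and $Z_j=\{V>c_j\}$. Either $\lambda_j\le c_j$ or $\lambda_j=\tau$, so $F_j\le V+\tau$.

*Choice of $W_0$.* Let $b_j^\pm=\max(0,c_j\pm\lambda_j/2)$, and define
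$$\Psi(y)=y+\frac1{2d}\sum_{j,\pm}(y-b_j^\pm)_+,\qquad W_0=\Psi(V).$$
Then $\Psi(0)=0$ and $1\le\Psi'\le2$, so $V\le W_0\le2V$. Moreover,
$$\bar PW_0=\int_0^1\frac{\Psi'(c)}{\lambda(c)}\,z_c\,dc.$$
Expanding each $z_c$ in the spanner and using (2) gives (i) with $|\alpha_j|\le20dL$.

*Choice of $\sigma$.* For $b\ge0$, define the Jensen gap
$$J_b(x)=\mathbb E(Y-b)_+-(q-b)_+=\min(q,b)-\mathbb E\min(Y,b)\in[0,1].$$
It equals $\mathbb E(Y-b)_+$ when $q\le b$, and $\mathbb E(b-Y)_+$ when $q\ge b$. Put
$$\sigma=\tau+\frac1{2d}\sum_{j,\pm}J_{b_j^\pm}=\tau+\mathbb E\Psi(Y)-\Psi(q).$$
Since $\bar PV(X_t)\le V(S_t)$ under any policy,
$$J_b(X_t)\le\min(V(S_t),b)-\mathbb E[\min(V(S_{t+1}),b)\mid S_t,A_t].$$
Summing over $t<T$, as in the discrete Tanaka formula, gives $\mathbb E\sum_{t<T}J_b(X_t)\le V(s)$. Together with $\tau\,\mathbb ET\le\varepsilon$, this proves (iii).

*Comparison of the sets with $\sigma$.* Let $E_j$ be the event $\mathbb I\{Y>c_j\}\ne\mathbb I\{q>c_j\}$. We claim that for every $x\in\Phi$,
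$$\lambda_j\mathbb P(E_j)\le4\big(J_{b_j^-}(x)+J_{b_j^+}(x)\big)+\tau. \tag{3}$$
If $(c_j,\lambda_j)$ is not light, then $\lambda_j=\tau$ and (3) is immediate. Otherwise $b_j^\pm=c_j\pm\lambda_j/2$, and there are three cases.

- If $q\le b_j^-$, then $E_j=\{Y>c_j\}$ and $J_{b_j^-}\ge(\lambda_j/2)\mathbb P(E_j)$.
- If $q\ge b_j^+$, then $E_j=\{Y\le c_j\}$ and $J_{b_j^+}\ge(\lambda_j/2)\mathbb P(E_j)$.
- Otherwise, $J_{b_j^-}+J_{b_j^+}\ge(\lambda_j/2)\mathbb P(|Y-c_j|\ge\lambda_j)\ge\lambda_j/4$, by lightness.

This proves (3). Summing over $j$ gives $\sum_j\lambda_j\mathbb P(E_j)\le8d\sigma-7d\tau$. Since $\mathbb P(E_j)$ is either $f_j(x)$ or $1-f_j(x)$, (ii) follows.

For $x=x^*$ we have $q=V(s)$. Hence $\Psi(q)=W_0(s)$ and $|\bar PF_j(x^*)-F_j(s)|=\lambda_j\mathbb P(E_j)$, which gives (iv). ∎

Because of the slack $\sigma(x^*)-\tau$ in (iv), the coefficients $\alpha_j$ need only be known to an accuracy that does not depend on $H$.

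**Lemma 3.** Suppose that $\theta=\sum_j\hat\alpha_j\lambda_jf_j+u$, where $|\hat\alpha_j-\alpha_j|\le1/(100d)$ for all $j$ and $|u|\le\sigma/100$. Then $h^{\pi_\theta}(G)\ge h/3$.

*Proof.* Let $W=W_0+\sum_j(\hat\alpha_j-\alpha_j)F_j$, so that $\theta=\bar PW+u$ by (i). At a nonterminal state $s$, let $x^*$ be the feature of an optimal action and $x$ the feature chosen by $\pi_\theta$. By (iv) and $\sigma\ge\tau$,
$$\theta(x)\ge\theta(x^*)\ge W(s)+\sigma(x^*)-\tau-0.09\,\sigma(x^*)\ge W(s)-0.09\,\tau.$$
Therefore $\bar PW(x)\ge W(s)-0.1\,\sigma(x)$. Summing along a trajectory of $\pi_\theta$, and using (iii) and $\varepsilon\le h$, we get
$$\mathbb EW(S_T)\ge W(\mu)-0.2h.$$
By (i), $W(\mu)\ge h-0.01(h+\tau)\ge0.98h$. Also $W(\bot)=0$ and $W\le2.01$. Hence $\mathbb P(S_T\in G)\ge0.78h/2.01\ge h/3$. ∎

### A.3 Proof of Theorem 2

Take the scales $\lambda_j$ and functions $f_j$ of Lemma 2. Starting from $\kappa_0\equiv\tau$, let $g_j$ be the function that Lemma 1, applied with $(\kappa_{j-1},\lambda_j)$, assigns to $f_j$. Set $\kappa_j=\kappa_{j-1}+\lambda_j\min(g_j,1-g_j)$. Lemma 1 gives
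$$\lambda_j|f_j-g_j|\le4d^2\kappa_d,\qquad\kappa_j\le(1+4d^2)\big(\kappa_{j-1}+\lambda_j\min(f_j,1-f_j)\big). \tag{4}$$
By induction and Lemma 2(ii), $\kappa_d\le R\sigma$, where $R=8d(5d^2)^d$. Define
$$U=\frac{\mathcal U(\kappa_d)}{100R}.$$
Every $u\in U$ satisfies $|u|\le\sigma/100$.

We show that component $i$ of $\pi_0$ stops in $G$ with probability at least $p_ih/3$, for numbers $p_1,p_2,p_3$ whose product is large.

**Component 3.** The volume ratios in Lemma 1 telescope, and $|\mathcal X(\kappa_0)|\le(2/\tau)^d$ by (1). So the particular sequence $(\lambda_j,g_j)_{j\le d}$ above is drawn with probability at least
$$L^{-d}(4d)^{-d^2}(\tau/2)^d\,|\mathcal X(\kappa_d)|.$$
With probability $(2100d^2L)^{-d}$, we also have $|\hat\alpha_j-\alpha_j|\le1/(100d)$ for all $j$.

On these events, let $u_0=\sum_j\hat\alpha_j\lambda_j(f_j-g_j)$. By (4), $|u_0|\le84d^4L\,\kappa_d$. Hence $u_0+U$ is contained in the set from which $\hat u$ is drawn, and $\hat u\in u_0+U$ with conditional probability $(8500d^4LR)^{-d}$. In that case $\theta=\sum_j\hat\alpha_j\lambda_jf_j+(\hat u-u_0)$ satisfies the hypothesis of Lemma 3. We may therefore take
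$$p_3=(2d)^{-O(d^2)}L^{-3d}\,\tau^d\,|\mathcal X(\kappa_d)|.$$

**Component 2.** For $u\in U$, consider the control problem that pays $1$ for stopping in $G$ and, in addition, $u(X_t)$ at each step $t<T$. Let $V_u$ be its optimal value function, and put $\theta_u=u+\bar PV_u$. The policy $\pi^u:=\pi_{\theta_u}$ is optimal for this problem.

By Lemma 2(iii), the additional reward changes the value of any policy from $s$ by at most $(V(s)+\varepsilon)/100$. Consequently,
$$h^{\pi^u}(G)\ge h-h/25\ge h/3.$$
Also $|\theta_u|\le2$ on $\Phi$, so $\theta_u\in[-2,2]^d$ by (1).

For a deterministic memoryless policy $\pi$, define
$$M_\pi=\gamma\sum_{s\in\mathcal S\setminus G}\psi(s)\phi(s,\pi(s))^\top,\qquad w=\gamma\sum_{s\in G}\psi(s).$$
The nonzero eigenvalues of $M_\pi$ are those of the substochastic matrix $(\gamma P(s'|s,\pi(s)))_{s,s'\notin G}$. They have modulus at most $\gamma$, so
$$H^{-d}\le\det(I-M_\pi)\le2^d. \tag{5}$$
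The Bellman equation for $V_u$ reads
$$(I-M_{\pi^u})\,\theta_u=u+w.$$
Since $\theta_u$ determines $\pi^u$, it determines $u$. Thus the continuous map $u\mapsto\theta_u$ is injective. On each of the finitely many sets $\{u\in U:\pi^u=\pi\}$, this map is affine with Jacobian determinant $1/\det(I-M_\pi)$.

Put $D=\max_{u\in U}\det(I-M_{\pi^u})$. Then $\{\theta_u:u\in U\}$ has volume at least $|U|/D$, and we may take
$$p_2=4^{-d}|U|/D.$$

**Component 1.** Let $\pi$ be any deterministic memoryless policy and $M=M_\pi$. With $x_0=\sum_{s\notin G}\mu(s)\phi(s,\pi(s))$, we have
$$\mathbb P^\pi(T=t+1,\ S_T\in G)=x_0^\top M^tw,\qquad h^\pi(G)=\mu(G)+x_0^\top(I-M)^{-1}w.$$
Let $\chi$ be the characteristic polynomial of $M$. The absolute values of its coefficients sum to at most $2^d$. Hence $(\chi(1)-\chi(z))/(1-z)=\sum_{t<d}a_tz^t$ with $|a_t|\le2^d$. By the Cayley–Hamilton theorem,
$$(I-M)^{-1}=\frac1{\det(I-M)}\sum_{t<d}a_tM^t.$$
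Each $x_0^\top M^tw$ is nonnegative, so with (5) we obtain
$$h^\pi(G)\le\frac{2^d}{\det(I-M)}\,\mathbb P^\pi(T\le d,\ S_T\in G).$$
By the spanner property and linearity, every transition probability of $\pi$ is at most $d$ times the corresponding one of $\pi_{\rm sp}$. Therefore
$$h^{\pi_{\rm sp}}(G)\ge(2d)^{-d}\det(I-M_\pi)\,h^\pi(G). \tag{6}$$
Applying (6) to a policy $\pi^u$ that attains $D$, we may take
$$p_1=(2d)^{-d}D.$$

**Combining the components.** The product of the volumes of a body and its polar does not depend on the choice of linear coordinates. Use a spanner of $\{x/\kappa_d(x):x\in\Phi\}$ as the basis. Then $\mathcal X(\kappa_d)$ lies between the unit $\ell_1$ ball and the cube $[-1,1]^d$, so both it and its polar contain the unit $\ell_1$ ball. This gives Mahler's classical bound
$$|\mathcal X(\kappa_d)|\,|\mathcal U(\kappa_d)|\ge(2^d/d!)^2.$$
In the product $p_1p_2p_3$ the determinant $D$ cancels, and we get
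$$p_1p_2p_3\ge(2d)^{-O(d^2)}L^{-3d}\tau^d.$$
By the inequality of arithmetic and geometric means,
$$h^{\pi_0}(G)\ge\frac h9(p_1+p_2+p_3)\ge\frac h3(p_1p_2p_3)^{1/3}\ge(2d)^{-O(d^2)}L^{-d}\tau^{d/3}\,h.$$
This is the first bound in the definition of $C$. The second follows from (5) and (6), applied to a policy that attains $h^*(G)$. ∎

## B Lower Bound Proofs

*Proof of Theorem 1.* Let $n=\lceil\sqrt H\rceil$. Let $\mathcal N$ be the set of $n^2$ unit vectors in $\mathbb R^3$ with positive coordinates whose first two coordinates lie in $\{1/(2n),2/(2n),\dots,1/2\}$. Put $\ell(x,y)=1-\langle x,y\rangle=\|x-y\|^2/2$.

At most $8i$ grid points are at $\ell_\infty$ distance $i/(2n)$ from a given one, and each of them has $\ell\ge i^2/(8n^2)$. Hence, for every $x\in\mathcal N$,
$$\sum_{y\in\mathcal N\setminus\{x\}}\frac1{\ell(x,y)}\le Z:=64n^2(1+\ln n). \tag{7}$$

**States and features.** There are an initial state $s_0$, a goal state $s_{\rm goal}$, an absorbing state $z$, and $k$ stages.

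- In setting (a), each stage is a single state, whose actions are labelled by the elements of $\mathcal N$.
- In setting (b), each stage has one state for every two-element subset $\{x,y\}$ of $\mathcal N$. Its two actions are labelled $x$ and $y$.

A feature vector consists of four scalars $\xi_0,\dots,\xi_3$ and $k$ blocks $\xi^{(1)},\dots,\xi^{(k)}\in\mathbb R^3$, padded with zeros to dimension $d$. All features have $\xi_0=1$. At $s_0$, every action has $\xi_1=1$. At $s_{\rm goal}$, the first action has $\xi_2=1$ and the others have $\xi_3=1$. In stage $j$, the action labelled $x$ has $\xi^{(j)}=x$. All remaining entries are zero.

**Transitions and rewards.** The MDPs are indexed by keys $t_1,\dots,t_k\in\mathcal N$ and a sign $b\in\{-1,1\}$. Let $\nu_j$ be the following distribution on stage $j$. In setting (a) it is the point mass. In setting (b) it picks $\{t_j,y\}$ with probability proportional to $1/\ell(t_j,y)$. Let $\nu_{k+1}$ and $\nu_z$ be the point masses at $s_{\rm goal}$ and $z$.

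With $\eta=k/H\le1/2$, the next-state distribution for a feature $\xi$ is
$$\xi_0\nu_z+\xi_1(\nu_1-\nu_z)+\sum_{j=1}^k\langle\xi^{(j)},t_j\rangle\big((1-\eta)\nu_j+\eta\nu_{j+1}-\nu_z\big).$$
This is linear in $\xi$, and it is a probability distribution at every state-action pair. In stage $j$, action $x$ survives with probability $\langle x,t_j\rangle$. After surviving, the process advances with probability $\eta$.

Put $\Delta=8\varepsilon\le1/4$. Rewards are Bernoulli with mean $(1/2+b\Delta)\xi_2+(1/2-b\Delta)\xi_3$. The goal is visited at most once, so all values lie in $[0,1]$.

The policy that plays $t_j$ in stage $j$ reaches the goal after $1+H$ steps in expectation. By Jensen's inequality, $h:=h^*(\{s_{\rm goal}\})\ge\gamma^{1+H}\ge1/8$.

**The logging policy rarely reaches the goal.** Draw the keys independently and uniformly. In setting (a), condition on the internal randomness of the logging policy. In setting (b), condition on the component of the mixture. In both settings, condition also on the history before the process enters stage $j$. The key $t=t_j$ is then still uniform.

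Let $w_i$ be the probability, averaged over $t$, of surviving $i$ steps in the stage when advancing is switched off.

**Claim.** $w_i\le n^{-2}(1+2Z/i)$ for all $i\ge1$.

*Proof of the claim.* In setting (a), nothing new is observed while the process stays in the stage. The policy therefore plays a fixed sequence $x_1,x_2,\dots$, and its survival probability is
$$\prod_{l\le i}\langle x_l,t\rangle\le\frac1i\sum_{l\le i}\langle x_l,t\rangle^i.$$
For $x\ne t$ we have $\langle x,t\rangle^i\le e^{-i\ell(x,t)}\le1/(i\,\ell(x,t))$. Averaging over $t$ and using (7) proves the claim.

In setting (b), let $\pi$ be the memoryless component, and put $m(t)=\sum_{y\ne t}\pi(y\,|\,\{t,y\})$. By (7), each step fails with probability at least $m(t)/Z$.

For any $x\ne y$, we have $\pi(x|\{x,y\})+\pi(y|\{x,y\})=1$. Hence any $l+1$ of the numbers $m(t)$ sum to at least $\binom{l+1}2$, so the $(l+1)$-st smallest is at least $l/2$. Therefore
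$$w_i\le n^{-2}\sum_{l\ge0}e^{-il/(2Z)}\le n^{-2}(1+2Z/i).$$
This proves the claim.

The conditional probability of passing the stage is thus at most
$$\sum_{i\ge1}\eta(1-\eta)^{i-1}w_i\le\frac1{n^2}+128(1+\ln n)\,\frac{\eta\ln(1/\eta)}{1-\eta}\le p:=\frac{k\ln^2H}{cH},$$
for a universal $c>0$. Multiplying over the stages, the probability of ever reaching the goal, averaged over the keys, is at most $p^k$. Fix keys for which it is at most $p^k$.

**Reduction to testing.** The two MDPs with these keys and $b=\pm1$ both have optimal value $h(1/2+\Delta)$. For any policy $\pi$, its two values sum to $h^\pi(\{s_{\rm goal}\})\le h$. Its two suboptimalities therefore sum to at least $2\Delta h\ge2\varepsilon$, and they cannot both be smaller than $\varepsilon$. A sound design thus yields a test of $b$ whose two error probabilities are below $\delta$.

The MDPs differ only in the reward at the goal. Each visit to the goal contributes
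$$2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2=1024\,\varepsilon^2$$
to the relative entropy between the two laws of the data. With $m$ episodes, this relative entropy is at most $1024\,\varepsilon^2mp^k$.

The Bretagnolle–Huber inequality states that $\mathbb P(E)+\mathbb Q(E^c)\ge\frac12\exp(-D_{\rm KL}(\mathbb P,\mathbb Q))$ for every event $E$ (Lattimore and Szepesvári, 2020, Theorem 14.2). It gives $2\delta\ge\frac12\exp(-1024\,\varepsilon^2mp^k)$. Rearranging proves the theorem. ∎

## C Upper Bound Proofs

*Proof of Theorem 3.* Set
$$\varepsilon'=\frac\varepsilon8,\qquad K=\Big\lceil H\ln\frac4\varepsilon\Big\rceil,\qquad H'=\Big\lceil H\ln\frac{2C}{\varepsilon'}\Big\rceil,\qquad\iota=\ln\frac{4dK}\delta,$$
$$\zeta=8d\iota,\qquad\beta=\frac{(\varepsilon'/H)^2}{100\,d^2\iota},\qquad n=\Big\lceil\frac{2CHH'd^3}{\varepsilon'\beta}\Big\rceil.$$

**The algorithm.** Collect $K$ batches of $n$ episodes, each of length $H'$. From each episode keep one transition $(S,A,R,S')$, at a uniformly random time. The retained transitions are independent and identically distributed. Write $X=\phi(S,A)$.

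Put $\hat v_K=0$. For $t=K-1,\dots,0$, use batch $t$ to compute
$$\hat\Gamma_t=\zeta I+\sum_iX_iX_i^\top,\qquad\hat\theta_t=\hat\Gamma_t^{-1}\sum_iX_i\big(R_i+\gamma\hat v_{t+1}(S_i')\big).$$
Let $\hat v_t(s)$ be $\max_a\langle\phi(s,a),\hat\theta_t\rangle$, clipped to $[0,1]$. The output $\hat\pi$ follows $\pi_{\hat\theta_t}$ at time $t<K$ and acts arbitrarily afterwards.

The number of episodes, $Kn$, is as stated in the theorem. The bound on $N$ follows because $L^{d+3}\le(2d)^{O(d)}H/\varepsilon$.

**Poorly covered states are hard to reach.** Let $\Gamma=\zeta I+n\,\mathbb E[XX^\top]$, and define the nonrandom set
$$G=\Big\{s:\max_a\|\phi(s,a)\|^2_{\Gamma^{-1}}>\beta\Big\}.$$
We claim that $h^*(G)<\varepsilon'$. Suppose not. Then Theorem 2 gives $h^{\pi_0}(G)\ge\varepsilon'/C$.

Consider the event that the logging policy follows its component of $\pi_0$ until a time $T_G<H'$, and uses $\pi_{\rm sp}$ at that time. Its probability is
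$$(1-\gamma)\,\mathbb E^{\pi_0}\big[\gamma^{T_G}\mathbb I\{T_G<H'\}\big]\ge\frac{\varepsilon'/C-\gamma^{H'}}H\ge\frac{\varepsilon'}{2CH}.$$
The transition at that time is retained with probability $1/H'$. At any $s\in G$, the spanner property and the Cauchy–Schwarz inequality show that the mean of $\|\phi(s,a)\|_{\Gamma^{-1}}^2$ under $\pi_{\rm sp}$ exceeds $\beta/d^2$. Hence
$$\frac dn>\operatorname{tr}\big(\Gamma^{-1}\mathbb E[XX^\top]\big)=\mathbb E\|X\|^2_{\Gamma^{-1}}\ge\frac{\varepsilon'\beta}{2CHH'd^2}.$$
This contradicts the choice of $n$ and proves the claim.

**The regressions are accurate outside $G$.** We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1): if independent positive semidefinite $d\times d$ matrices have norms at most $a$ and their means sum to $I$, then their sum dominates $I/2$ with probability at least $1-de^{-1/(8a)}$.

Apply it to $\Gamma^{-1/2}\hat\Gamma_t\Gamma^{-1/2}$, splitting the regularizer into small deterministic summands. By (1), we may take $a=d/\zeta$. Thus $\hat\Gamma_t\succeq\Gamma/2$ with probability at least $1-de^{-\iota}$.

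Now condition on $\hat v_{t+1}$ and on the state-action pairs of batch $t$. By linearity, $r+\gamma P\hat v_{t+1}=\langle\phi,\theta_t\rangle$ for some $\theta_t$, and $\|\theta_t\|_2\le2\sqrt d$ by (1). The regression noises $\xi_i$ are independent and centred, and each lies in an interval of length $2$.

Every coordinate of $\hat\Gamma_t^{-1/2}\sum_iX_i\xi_i$ is therefore $1$-subgaussian. With probability at least $1-2de^{-\iota}$, this vector has norm at most $\sqrt{2d\iota}$, and then
$$\|\hat\theta_t-\theta_t\|_{\hat\Gamma_t}\le2\sqrt{d\zeta}+\sqrt{2d\iota}\le5d\sqrt{2\iota}.$$
By a union bound, with probability at least $1-3\delta/4$,
$$\big|\langle\phi(s,a),\hat\theta_t\rangle-(r+\gamma P\hat v_{t+1})(s,a)\big|\le\sqrt{2\beta}\cdot5d\sqrt{2\iota}=\frac{\varepsilon'}H \tag{8}$$
for all $t<K$, all $s\notin G$ and all $a$.

**The output is near-optimal.** Assume (8). For $s\notin G$,
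$$\hat v_t(s)\le(r+\gamma P\hat v_{t+1})(s,\pi_{\hat\theta_t}(s))+\varepsilon'/H.$$
Unroll this along $\hat\pi$ until time $\min(T_G,K)$. Since $\hat v_t\le1$ and rewards are nonnegative,
$$\hat v_0(\mu)\le v^{\hat\pi}(\mu)+\varepsilon'+h^*(G).$$
Next let $\Delta_t=(v^*-\hat v_t)_+\le1$, and let $\pi^*$ be a deterministic optimal policy. For $s\notin G$, (8) and $v^*\le1$ give
$$\Delta_t(s)\le\varepsilon'/H+\gamma(P\Delta_{t+1})(s,\pi^*(s)).$$
Unrolling this along $\pi^*$ in the same way,
$$v^*(\mu)-\hat v_0(\mu)\le\varepsilon'+h^*(G)+\gamma^K.$$
Adding the two bounds yields $v^*(\mu)-v^{\hat\pi}(\mu)\le4\varepsilon'+\varepsilon/4<\varepsilon$. ∎
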